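\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kal}{\mathcal{K}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\begin{center}
{\bf\Large Sharp bounds on the loss of derivatives in the\\[1mm]
controllability of neutral type time-delay systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A neutral type system with square-integrable delay kernels can be exactly controllable only if its neutral matrix and its input matrix form a controllable pair. We ask how far this condition can be relaxed when only target states with $\sigma$ additional derivatives have to be reached. Suppose that there are $r$ independent inputs and that the largest rank defect in the Hautus test for the pair is $g\ge1$. Then $\sigma>g/(2r)$, whatever the kernels and the control time, while every $\sigma>\frac12\lceil g/r\rceil$ is achieved by suitable kernels. The second bound is the exact threshold if $g\le 2r$ or if the neutral matrix is diagonalizable. The first is the exact threshold for suitable pairs whenever $g\ge2r$. For every uncontrollable pair with a nonsingular neutral matrix, we express the threshold through a rational exponent of a finite-dimensional perturbation problem. For a controllable pair in dimension $n>r$, control in less than the critical time costs more than half a derivative, and at that price suitable kernels allow any time $T>n/r$.
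\end{abstract}

\section{Introduction}

Controllability of delay equations in function spaces has been studied since the 1970s; see \cite{BJL,JL,MT,OT,Bar}. We deal with the system
\begin{equation}\label{eq:sys}
\dot z(t)=A_{-1}\dot z(t-1)+Lz_t+Bu(t),\qquad t\ge0,
\end{equation}
where $z_t(\theta)=z(t+\theta)$, $A_{-1}\in\C^{n\times n}$, $B\in\C^{n\times r}$, and
$$
L\varphi=\int_{-1}^0A_2(\theta)\dot\varphi(\theta)\dd\theta+\int_{-1}^0A_3(\theta)\varphi(\theta)\dd\theta .
$$
The entries of $A_2$ and $A_3$ lie in $L^2(-1,0;\C)$. By the Riesz theorem, $L$ is thus an arbitrary bounded operator from $H^1(-1,0;\C^n)$ to $\C^n$. \emph{Throughout the paper $1\le r=\rank B<n$.}

Let $\mathcal R_T$ be the set of states $z_T$ reached from the zero state by controls $u\in L^2(0,T;\C^r)$. It increases with $T$ and is contained in $H^1(-1,0;\C^n)$. We identify the latter space with the domain $\mathcal D(\mathcal A)$ of the generator in the operator model of \cite{BHS}. Exact controllability at time $T$ means that $\mathcal R_T=\mathcal D(\mathcal A)$. The following criterion is due to Rabah and Sklyar \cite{RS}. Its proof was simplified and completed by Rabah, Sklyar and Barkhayev \cite{RSB}.

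\begin{thm}[\cite{RS,RSB}]\label{thm:known}
The system \eqref{eq:sys} is exactly controllable at some time if and only if
\begin{enumerate}
\item[\rm(i)] $\rank(\Delta(\lambda)\ \ B)=n$ for all $\lambda\in\C$, where $\Delta$ is the characteristic matrix of \eqref{eq:sys};
\item[\rm(ii)] the pair $(A_{-1},B)$ is controllable.
\end{enumerate}
Under these conditions exact controllability holds for $T>n_1$ and fails for $T<n_1$, where $n_1$ is the largest controllability index of $(A_{-1},B)$.
\end{thm}

Neither condition (ii) nor the time $n_1$ involves $L$. The reason, visible in the proof of \cite[Theorem~4.6]{RSB}, is that the distributed delay acts compactly and so cannot supply the directions which the pair $(A_{-1},B)$ misses. The range of a compact operator may nevertheless contain all sufficiently smooth functions. One may therefore hope to drop (ii), or to shorten the time, by asking a little more smoothness of the target states. Our purpose is to find out how much more.

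For $s\ge1$ let $\mathcal D_s$ be the set of initial states whose solution with $u=0$ belongs to $H^s(-1,b;\C^n)$ for every $b>0$. For integer $s$ this is $\mathcal D(\mathcal A^s)$.

\begin{df}
Let $\sigma\ge0$. The system \eqref{eq:sys} is \emph{controllable with loss $\sigma$ at time $T$} if $\mathcal D_{1+\sigma}\subset\mathcal R_T$. The loss $\sigma$ is \emph{achievable at time $T$} for the pair $(A_{-1},B)$ if this is so for at least one operator $L$. It is \emph{achievable} if it is achievable at some time. The infimum of the achievable losses is the \emph{threshold} of the pair.
\end{df}

Loss zero is exact controllability. We measure the failure of (ii) by the \emph{defect}
$$
g=\max_{\mu\in\C}g_\mu,\qquad g_\mu=n-\rank(\mu I-A_{-1}\ \ B).
$$
Let $\bar A$ be the \emph{uncontrollable part} of the pair, that is, the map induced by $A_{-1}$ on the quotient of $\C^n$ by the controllable subspace. Then $g_\mu=\dim\ker(\mu I-\bar A)$. Put
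$$
\gamma(g,r)=\begin{cases}\lceil g/r\rceil,& g\le 2r,\\ g/r,& g\ge 2r.\end{cases}
$$

\begin{thm}\label{thm:main}
Let $g\ge1$.
\begin{enumerate}
\item[\rm(a)] For every $L$ and every $T$, controllability with loss $\sigma$ implies $\sigma>\frac12\gamma(g,r)$. If $\bar A$ is diagonalizable, it implies $\sigma>\frac12\lceil g/r\rceil$.
\item[\rm(b)] Every loss $\sigma>\frac12\lceil g/r\rceil$ is achievable at every time $T>n$.
\item[\rm(c)] For all positive integers $g,r$ there is a real pair with $r$ inputs, defect $g$ and $\det A_{-1}\ne0$ for which every loss $\sigma>\frac12\gamma(g,r)$ is achievable.
\end{enumerate}
\end{thm}

Thus, for given $g$ and $r$, the smallest threshold is $\frac12\gamma(g,r)$ and the largest is $\frac12\lceil g/r\rceil$. With a single input, a loss is achievable if and only if $\sigma>g/2$. For $g>2r$ the threshold may depend on the Jordan structure of $\bar A$. To describe this dependence, let $\Kal(A,B)=(B\ \ AB\ \cdots\ A^{n-1}B)$, denote singular values by $s_1\ge s_2\ge\cdots$, and set
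$$
\varkappa(\delta)=\max\bigl\{s_n\bigl(\Kal(A_{-1}+E,B)\bigr):\ E\in\C^{n\times n},\ \|E\|\le\delta\bigr\}.
$$

\begin{thm}\label{thm:exact}
Let $g\ge1$. Then $\varkappa(\delta)\sim c\,\delta^{\nu}$ as $\delta\to0+$, with $c>0$ and a rational $\nu=\nu(A_{-1},B)>0$. Every loss $\sigma>\nu/2$ is achievable at every time $T>n$. If $\rank(A_{-1}\ \ B)=n$, in particular if $\det A_{-1}\neq0$, then no loss $\sigma\le\nu/2$ is achievable.
\end{thm}

By these two theorems, the thresholds of uncontrollable pairs with $\det A_{-1}\ne0$ are exactly the number $\frac12$ and the rational numbers not less than $1$. Our last result concerns the time.

\begin{thm}\label{thm:time}
Let $g=0$. If $T<n_1$, then controllability with loss $\sigma$ at time $T$ implies $\sigma>\frac12$. Every loss $\sigma>\frac12$ is achievable at every time $T>n/r$. For $T<n/r$ no loss is achievable; this last assertion holds for every $g$.
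\end{thm}

The lower bounds hold for all kernels. In the positive statements the kernels are constructed; they depend on $\sigma$ and $T$ and may be complex.

For retarded systems, the necessity of $\rank B=n$ for reaching all of $H^1$ goes back to Banks, Jacobs and Langenhop \cite{BJL}. The later papers \cite{RSB2,BRS} relax condition (ii) at $\mu=0$ for a different problem, that of steering to zero. We know of no earlier sharp bounds on the smoothness of the targets for the class \eqref{eq:sys}. In finite dimensions, the effect of clustered eigenvalues on the controllability Gramian, which is related to the decay of $\varkappa$, was estimated by Olshevsky \cite{Ols}.

Several of our tools are borrowed. The reduction by a change of control is that of \cite{RSB}. Describing reachability by a B\'ezout equation between compactly supported kernels follows Yamamoto \cite{Yam}; see also \cite{CFMS}. The dimension count in Lemma~\ref{lem:count} is modelled on Landau's density argument \cite{Lan}. Passing to maximal minors in a B\'ezout equation is familiar from the matrix corona problem \cite{Fuh}.

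Section~\ref{sec:equiv} reduces the problem to a convolution equation, and Section~\ref{sec:finite} studies the exponent $\nu$. Necessary conditions are obtained in Section~\ref{sec:nec} and sufficient ones in Section~\ref{sec:suf}. They are combined in Section~\ref{sec:proofs} and illustrated in Section~\ref{sec:ex}.

\section{Equivalent problems}\label{sec:equiv}

From now on we write $A=A_{-1}$. By $H^\sigma_{[a,b]}$ we denote the space of vector functions from $H^\sigma(\R)$ supported in $[a,b]$, and $L^2_{[a,b]}=H^0_{[a,b]}$. The norm of a function, if it carries no index, is the $L^2$ norm. We put $(S^af)(\tau)=f(\tau-a)$ and $\widehat f(\lambda)=\int\e^{-\lambda\tau}f(\tau)\dd\tau$. The letters $c,C$ stand for positive constants which may change from line to line.

Let $\mathcal M_+$ and $\mathcal M_-$ be the convolution algebras of locally finite matrix measures on $[0,\infty)$ and $(-\infty,0]$ respectively. Constant matrices and shifts are regarded as point masses, and products and powers of kernels are convolutions. The sum of an invertible matrix and a measure without an atom at $0$ is invertible in $\mathcal M_\pm$: on each bounded interval the Neumann series converges in a suitable exponentially weighted norm.

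The locally square-integrable functions form an ideal $\mathcal L_\pm$ of $\mathcal M_\pm$. Convolution with an element of $\mathcal L_\pm$ is a Hilbert--Schmidt operator between the $L^2$ spaces of any two bounded intervals. A product $R$ of $q$ Hilbert--Schmidt operators satisfies $\sum_js_j(R)^{2/q}<\infty$ (see \cite{GK}), and hence
\begin{equation}\label{eq:schatten}
s_j(R)=o(j^{-q/2}).
\end{equation}

We reverse the time by setting $y(\tau)=z(T-1-\tau)$ and $v(\tau)=u(T-\tau)$. Equation \eqref{eq:sys} becomes $Py+Bv=0$, where
\begin{equation}\label{eq:P}
Py=(S-A)\dot y-K_2*\dot y+K_3*y ,
\end{equation}
with $K_j(\tau)=A_j(\tau-1)$ on $[0,1]$ and $K_j=0$ elsewhere.

If $y$ vanishes for large $\tau$, then $y=-1_{(-\infty,0]}*\dot y$, and so $Py=(I-S^{-1}A-K_-)*S\dot y$ with some $K_-\in\mathcal L_-$. Let $\Phi=(I-S^{-1}A-K_-)^{-1}\in\mathcal M_-$. For $f\in H^\sigma_{[0,T]}$ the equation $Py=f$ has exactly one solution $y=P^{-1}f$ vanishing for large $\tau$. It is determined by
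\begin{equation}\label{eq:Phi}
S\dot y=\Phi*f .
\end{equation}
This solution belongs to $H^{1+\sigma}_{\rm loc}(\R)$ and vanishes for $\tau\ge T-1$. Since $\Phi=I+S^{-1}A\Phi+K_-\Phi$, the measure $\Phi-I$ has a square-integrable density on $(-1,0]$.

\begin{lem}\label{lem:bez}
Let $1<\rho\le T$. The system \eqref{eq:sys} is controllable with loss $\sigma$ at time $T$ if and only if every $f\in H^\sigma_{[0,\rho]}$ can be written as
\begin{equation}\label{eq:bez}
f=Py+Bv,\qquad y\in H^1_{[0,T-1]},\quad v\in L^2_{[0,T]}.
\end{equation}
In this case $y$ and $v$ can be chosen so that
\begin{equation}\label{eq:bound}
\|y\|_{H^1}+\|v\|\le C\|f\|_{H^\sigma}.
\end{equation}
\end{lem}

\begin{proof}
Identify a state $\varphi$ with the function $\varphi(-1-\tau)$, $\tau\in[-1,0]$. Then $\mathcal R_T$ consists of the restrictions to $[-1,0]$ of the functions $P^{-1}Bv$ with $v\in L^2_{[0,T]}$. The set $\mathcal D_{1+\sigma}$ consists of the restrictions of those solutions of $Py=0$, $\tau<0$, which lie in $H^{1+\sigma}(-b,0)$ for all $b>0$.

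Suppose that $\mathcal D_{1+\sigma}\subset\mathcal R_T$, and let $f\in H^\sigma_{[0,\rho]}$. The restriction of $P^{-1}f$ belongs to $\mathcal D_{1+\sigma}$. Hence $y=P^{-1}(f-Bv)$ vanishes on $[-1,0]$ for some $v\in L^2_{[0,T]}$. As $Py=0$ for $\tau<0$, uniqueness for \eqref{eq:sys} gives $y=0$ on $(-\infty,0]$. This is \eqref{eq:bez}. The solution of least norm depends linearly on $f$, and \eqref{eq:bound} follows from the closed graph theorem.

Conversely, take a state in $\mathcal D_{1+\sigma}$. Extend the corresponding solution from $(-\infty,0]$ to a function $y_1\in H^{1+\sigma}_{\rm loc}(\R)$ vanishing for $\tau\ge\rho-1$. Then $f=Py_1\in H^\sigma_{[0,\rho]}$. If $y,v$ satisfy \eqref{eq:bez}, then $P^{-1}Bv=y_1-y$ coincides with $y_1$ on $[-1,0]$. So the state is reachable.
\end{proof}

\begin{cor}
The set of losses achievable at a time $T>1$ does not change if $A$ is replaced by $A+BF$, or if the bases of $\C^n$ and $\C^r$ are changed.
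\end{cor}

\begin{proof}
In \eqref{eq:bez} the first operation amounts to replacing $v$ by $v+F\dot y$. A change of bases preserves the class of operators $L$.
\end{proof}

These operations also preserve $\bar A$ up to similarity. We use them to reach two standard forms (see \cite{Won}). First, choose $F$ so that $A+BF$ is invertible on the controllable subspace, and split off the root subspace of the eigenvalue $0$. This gives
\begin{equation}\label{eq:N1}
A=\begin{pmatrix}A'&0\\0&J\end{pmatrix},\qquad B=\begin{pmatrix}B'\\0\end{pmatrix},\qquad \det A'\ne0,\quad J\text{ nilpotent}.
\end{equation}
Here $\bar A$ is the direct sum of $J$ and the uncontrollable part of $(A',B')$. In particular $\dim\ker J=g_0$, and the block $J$ is absent if $g_0=0$.

Second, we can reach the form
\begin{equation}\label{eq:N2}
A=\begin{pmatrix}A_c&0\\0&\bar A\end{pmatrix},\qquad B=\begin{pmatrix}B_c\\0\end{pmatrix},
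\end{equation}
where $(A_c,B_c)$ is a Brunovsk\'y pair with indices $k_1\ge\dots\ge k_r\ge1$. This means that the controllable subspace has a basis of $r$ chains $e_{i,0},\dots,e_{i,k_i-1}$, such that $A_c$ maps each vector of a chain to the next one and the last one to zero, and the $i$-th column of $B_c$ is $e_{i,0}$. If $g=0$, then $k_1=n_1$ and $\sum k_i=n$.

\section{Small perturbations of an uncontrollable pair}\label{sec:finite}

We use three facts of real algebraic geometry \cite{BCR}. A set defined from semialgebraic sets by quantifiers is semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic function of $\delta>0$ is, for small $\delta$, the sum of a convergent power series in $\delta^{1/p}$ for some positive integer $p$.

\begin{lem}\label{lem:nu}
Let $g\ge1$.
\begin{enumerate}
\item[\rm(a)] $\varkappa(\delta)\sim c\,\delta^\nu$ with a rational $\nu$ such that $0<\nu\le\lceil g/r\rceil$.
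\item[\rm(b)] The exponent $\nu$ is invariant under changes of bases and under replacing $A$ by $A+BF$ or by $A-\mu I$.
\item[\rm(c)] There are positive integers $m,p$ with $m/p=\nu$ and a matrix polynomial $E(\eps)$, divisible by $\eps^p$, such that $s_n(\Kal(A+E(\eps),B))\ge c\,\eps^m$ for small $\eps>0$.
\end{enumerate}
\end{lem}

\begin{proof}
The matrices $\Kal(M+BF,B)$ and $\Kal(M-\mu I,B)$ are obtained from $\Kal(M,B)$ by right multiplication by block unitriangular matrices which depend polynomially on $M$. Hence each operation in (b) replaces $\varkappa(\delta)$, for small $\delta$, by a function lying between $c\varkappa(c\delta)$ and $C\varkappa(C\delta)$. So (b) follows from (a), and in proving a lower bound for $\varkappa$ we may assume \eqref{eq:N2}.

The rational canonical form of $\bar A$ consists of $g$ companion blocks, which we take with ones on the subdiagonal. Put $q=\lceil g/r\rceil$. Arrange all blocks of $A$ in $r$ rows, each formed by one Brunovsk\'y chain followed by at most $q$ companion blocks. Let $E_1$ map the last basis vector of each block to the first basis vector of the next block in its row, and annihilate all other basis vectors. On each row $A+E_1$ is an upper Hessenberg matrix with unit subdiagonal. Hence $(A+E_1,B)$ is controllable.

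Let $D$ be the identity on the chains, and multiplication by $\delta^l$ on the $l$-th companion block of each row. Then $A+\delta E_1=D(A+E_1)D^{-1}$ and $DB=B$. Therefore
$$
\Kal(A+\delta E_1,B)=D\,\Kal(A+E_1,B),
$$
and $\varkappa(\delta)\ge c\,\delta^q$ for small $\delta$. The function $\varkappa$ is semialgebraic and tends to $0$ as $\delta\to0$. This proves (a).

For (c), select a maximizer in the definition of $\varkappa(\delta)$ semialgebraically. Expand it in powers of $\eps=\delta^{1/p}$, taking $p$ such that $m=p\nu$ is an integer. The series is divisible by $\eps^p$. Discarding the terms of degree greater than $m$ changes the singular value by $O(\eps^{m+1})$.
\end{proof}

The cascade just used is not always optimal. Nontrivial Jordan blocks allow the inputs to share the defect evenly even if $r$ does not divide $g$.

\begin{lem}\label{lem:frac}
Let $g=qr+j$ with integers $q\ge2$ and $0<j<r$. There is a real pair $(A,B)$ with nilpotent $A$, $r$ inputs and defect $g$ such that $\nu(A,B)\le g/r$.
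\end{lem}

\begin{proof}
We use the following case of Rosenbrock's theorem \cite{Ros}. Let a real controllable pair have indices $k_1\ge\dots\ge k_r$. Let $d_1\ge\dots\ge d_r$ be positive integers with the same sum, such that $d_1+\dots+d_l\ge k_1+\dots+k_l$ for all $l$. Then some real feedback makes the state matrix nilpotent with Jordan blocks of sizes $d_1,\dots,d_r$.

Take all $k_i$ equal to $j+1$. Take $j$ of the $d_i$ equal to $r+1$ and the other $r-j$ equal to $1$. We obtain a pair $(A_0,B_0)$ in dimension $(j+1)r$, with $A_0$ in Jordan form, for which the square matrix
$$
W=(B_0\ \ A_0B_0\ \cdots\ A_0^jB_0)
$$
is invertible.

Let $0<\eps<1$ and $\delta=\eps^r$. Define a diagonal matrix $D$ as follows. On a long chain $e_0,\dots,e_r$, where $A_0e_i=e_{i+1}$, put $De_i=\eps^{r-1-i}e_i$ for $i<r$ and $De_r=\eps^{r-1}e_r$. On the chains of length one put $D=\eps^{r-1}$. Then
$$
\eps DA_0D^{-1}=J_0+\delta J_1,
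$$
where $J_1$ consists of the links $e_{r-1}\mapsto e_r$ of the long chains and $J_0=A_0-J_1$. The matrix $\Pi=I-J_0J_0^*$ is the coordinate projection onto the vectors $e_0$ and $e_r$ of the long chains and onto the short chains. On its range $\eps D=\delta$. Hence
\begin{equation}\label{eq:split}
\eps DB_0=\delta\,\Pi B_0+J_0Z,\qquad Z=\eps J_0^*DB_0=O(\eps).
\end{equation}

Consider the space of vectors $(a_0,\dots,a_{q-1},w)$ with $a_l\in\C^r$ and $w\in\C^{(j+1)r}$. Its dimension is $n=(q+j+1)r$. Let $Bu=(u,0,\dots,0)$ and
$$
M(a_0,\dots,a_{q-1},w)=\bigl(0,\ \delta a_0,\ \dots,\ \delta a_{q-2},\ \eps DA_0D^{-1}w+\eps DB_0a_{q-1}\bigr).
$$
The square matrix $(B\ \ MB\ \cdots\ M^{q+j}B)$ is block diagonal, with blocks
$$
I,\quad \delta I,\quad\dots,\quad \delta^{q-1}I,\quad \delta^{q-1}DW\diag(\eps I,\eps^2I,\dots,\eps^{j+1}I).
$$
Consequently
\begin{equation}\label{eq:gain}
s_n(\Kal(M,B))\ge c\,\delta^{q-1}\eps^{r-1}\eps^{j+1}=c\,\delta^{g/r}.
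\end{equation}

Now replace the coordinate $w$ by $w'=w+Za_{q-1}$. This change and its inverse are bounded uniformly in $\eps$, and $B$ is unaffected because $q\ge2$. By \eqref{eq:split}, the last component of $M$ becomes
$$
J_0w'+\delta\bigl(J_1w'-J_1Za_{q-1}+\Pi B_0a_{q-1}+Za_{q-2}\bigr).
$$
Thus in the new coordinates $M=A+O(\delta)$ with $A=\diag(0,\dots,0,J_0)$, and \eqref{eq:gain} gives $\nu(A,B)\le g/r$. Finally, $A$ is nilpotent and
$$
n-\rank(A\ \ B)=n-r-j(r-1)=g. \qedhere
$$
\end{proof}

\section{Necessary conditions}\label{sec:nec}

We begin with a counting lemma. It says that convolutions of $d_2$ functions given on an interval $I_2$ cannot produce $d_1$ arbitrary smooth functions on an interval $I_1$ if $d_1|I_1|>d_2|I_2|$, even with the help of a sufficiently compact remainder.

\begin{lem}\label{lem:count}
Let $I_1,I_2$ be bounded open intervals with $d_1|I_1|>d_2|I_2|$, and let $H$ be a finite $d_1\times d_2$ matrix measure on $\R$. Let $R_0$ be a compact operator in $L^2(I_1;\C^{d_1})$. Let $R$ be a compact operator from a Hilbert space to $L^2(I_1;\C^{d_1})$ with $s_j(R)=o(j^{-\sigma})$. Then there is no constant $C$ such that every $f\in C_c^\infty(I_1;\C^{d_1})$ has a representation
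\begin{equation}\label{eq:rep}
f=R_0f+(H*v)|_{I_1}+Rw,\qquad v\in L^2(I_2;\C^{d_2}),\quad \|v\|+\|w\|\le C\|f\|_{H^\sigma}.
\end{equation}
Here $v$ is extended by zero. The case $d_2=0$, in which the middle term is absent, is included.
\end{lem}

\begin{proof}
Choose a closed interval $I_1'\subset I_1$, an open interval $I_2'\supset\overline{I_2}$, and numbers $\theta>1$, $\eta>0$ such that
\begin{equation}\label{eq:room}
d_1|I_1'|/\pi>\theta d_2|I_2'|/\pi+2\eta .
\end{equation}
Take $\chi_1\in C_c^\infty(I_1)$ equal to $1$ on $I_1'$, and a real $\chi_2\in C_c^\infty(I_2')$ equal to $1$ on $I_2$.

For large $\Lambda$ consider the functions $f=\chi_1\sum_jc_j\e^{\ii t_j\tau}$, where $c_j\in\C^{d_1}$ and $t_j$ runs over the multiples of $2\pi/|I_1'|$ in $[-\Lambda,\Lambda]$. They form a space of dimension $d_1|I_1'|\Lambda/\pi+O(1)$. By orthogonality on $I_1'$ we have $\sum|c_j|^2\le C\|f\|^2$. It follows that $\|f\|_{H^\sigma}\le C\Lambda^\sigma\|f\|$, first for integer $\sigma$ and then for all $\sigma$ by interpolation. It also follows that for each $k\ge2$
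\begin{equation}\label{eq:decay}
|\widehat f(\ii t)|\le C_k\|f\|\sum_j(1+|t-t_j|)^{-k},\qquad t\in\R.
\end{equation}

Let $f^\sharp$ be obtained from $f$ by applying the adjoint of convolution with $H$ and then multiplying by $\chi_2$. For $v$ as in \eqref{eq:rep} we have $\langle H*v,f\rangle=\langle v,f^\sharp\rangle$. On the imaginary axis $\widehat H$ is bounded and $\widehat\chi_2$ decreases rapidly, so the transform of $f^\sharp$ also obeys the bound \eqref{eq:decay}. Expand $f^\sharp$ in a Fourier series on $I_2'$. The coefficients are, up to a fixed factor, values of this transform. Hence the part of the series with frequencies outside $[-\theta\Lambda,\theta\Lambda]$ has norm $O(\Lambda^{-k})\|f\|$ for every $k$.

We require all the other coefficients to vanish. This imposes $\theta d_2|I_2'|\Lambda/\pi+O(1)$ linear conditions on $f$. By $2\lfloor\eta\Lambda\rfloor$ further conditions, namely orthogonality to the leading singular vectors of $R_0$ and $R^*$, we ensure that
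$$
\|R_0f\|\le o(1)\|f\|,\qquad\|R^*f\|\le o(\Lambda^{-\sigma})\|f\|\qquad(\Lambda\to\infty).
$$
By \eqref{eq:room}, for large $\Lambda$ some $f\ne0$ satisfies all these conditions. For this $f$ the representation \eqref{eq:rep} would give
$$
\|f\|^2=\langle R_0f,f\rangle+\langle v,f^\sharp\rangle+\langle w,R^*f\rangle=o(1)\|f\|^2,
$$
which is impossible.
\end{proof}

In the rest of this section \emph{the system \eqref{eq:sys} is assumed to be controllable with loss $\sigma$ at time $T$}. Since $\mathcal R_T$ increases, we may enlarge $T$; in particular we assume $T>1$. For $y$ as in \eqref{eq:bez} we have $y=1_{[0,\infty)}*\xi$ with $\xi=\dot y$. So \eqref{eq:bez} takes the form
\begin{equation}\label{eq:bez2}
f=(S-A-K_+)*\xi+Bv,\qquad K_+=K_2-K_3*1_{[0,\infty)}\in\mathcal L_+ .
\end{equation}
We treat the eigenvalue $0$ of $\bar A$ first.

\begin{thm}\label{thm:zero}
Suppose that $g_0\ge1$. Then $\sigma>\frac12\gamma(g_0,r)$. If $J=0$ in \eqref{eq:N1}, then $\sigma>\frac12\lceil g_0/r\rceil$.
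\end{thm}

\begin{proof}
\emph{Step 1: $\sigma>g_0/(2r)$.} For an $n\times(n+r)$ or $(n+r)\times n$ matrix $M$, let $\vol M$ be the Euclidean norm of the vector of its minors of order $n$. By the Cauchy--Binet formula, $\vol M=s_1(M)\cdots s_n(M)$ and $|\det FG|\le\vol F\cdot\vol G$.

The symbol of $P$ is $\widehat P(\lambda)=\lambda(\e^{-\lambda}I-A-\widehat K_2(\lambda))+\widehat K_3(\lambda)$. Fix $\omega>0$ so large that $\|\lambda^{-1}\e^{\lambda}\widehat P(\lambda)-I\|\le\frac12$ on the line $\ell=\{\operatorname{Re}\lambda=-\omega\}$. Then the matrix
$$
F(\lambda)=\Bigl(\frac{\widehat P(\lambda)}{\lambda+\omega+1}\quad B\Bigr)
$$
has a right inverse $F^+(\lambda)$ which is bounded on $\ell$.

Take a nonnegative $\chi\in C_c^\infty(0,1)$ with integral $1$, and let $\Lambda\ge1$. Apply Lemma~\ref{lem:bez} to the columns of $\Lambda\chi(\Lambda\tau)I$, whose $H^\sigma$ norms are $O(\Lambda^{\sigma+1/2})$. We get matrix functions $y$ and $v$ such that
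$$
F(\lambda)G(\lambda)=\widehat\chi(\lambda/\Lambda)I,\qquad
G(\lambda)=\begin{pmatrix}(\lambda+\omega+1)\widehat y(\lambda)\\ \widehat v(\lambda)\end{pmatrix}.
$$
The function $G$ is the transform of an element of $L^2_{[0,T]}$. So it is entire and bounded for $\operatorname{Re}\lambda\ge-\omega$. By \eqref{eq:bound} and Plancherel's theorem,
$$
\int_\ell\|G\|^2\,|\mathrm d\lambda|\le C\Lambda^{2\sigma+1}.
$$

On $\ell$ the columns of $G-\widehat\chi(\lambda/\Lambda)F^+$ lie in $\ker F$, which has dimension $r$. Hence $s_{r+1}(G)\le C$ on $\ell$, uniformly in $\Lambda$, and
$$
\vol G\le C(1+\|G\|^2)^{r/2}\quad\text{on }\ell .
$$
In the half-plane $\operatorname{Re}\lambda>-\omega$ the function $\log\vol G$ is subharmonic and bounded above. The Poisson kernel of this half-plane at the point $\lambda=\Lambda$ does not exceed $1/\Lambda$. The Poisson inequality and the concavity of the logarithm therefore give
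$$
\vol G(\Lambda)\le C\Bigl(1+\frac1\Lambda\int_\ell\|G\|^2\,|\mathrm d\lambda|\Bigr)^{r/2}\le C\Lambda^{r\sigma}.
$$

On the other hand, $\widehat K_2(\Lambda)=o(\Lambda^{-1/2})$, because the functions $\Lambda^{1/2}\e^{-\Lambda\tau}$ tend weakly to zero in $L^2(0,1)$. Thus $F(\Lambda)=(-A\ \ B)+o(\Lambda^{-1/2})$. The matrix $(-A\ \ B)$ has rank $n-g_0$, so $\vol F(\Lambda)=o(\Lambda^{-g_0/2})$. We conclude that
$$
0<\widehat\chi(1)^n\le\vol F(\Lambda)\cdot\vol G(\Lambda)=o(\Lambda^{r\sigma-g_0/2}).
$$
This forces $r\sigma>g_0/2$.

\emph{Step 2: elimination of the invertible block.} Assume \eqref{eq:N1}, and split $\xi=(\xi',\xi'')$ and $K_+=(K^{ij})$ accordingly. In \eqref{eq:bez2} take $f=(0,f'')$ with $f''\in C_c^\infty(0,1)$. Since $A'$ is invertible, $\Theta=(S-A'-K^{11})^{-1}$ exists in $\mathcal M_+$. Eliminating $\xi'$, we obtain
\begin{equation}\label{eq:red}
f''=(S-J-a)*\xi''+b*v,
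\end{equation}
where $a=K^{22}+K^{21}\Theta K^{12}$ and $b=K^{21}\Theta B'$ belong to $\mathcal L_+$.

Put $h=a*\xi''-b*v$. For $\tau>0$, equation \eqref{eq:red} gives $\xi''(\tau)=J\xi''(\tau+1)+h(\tau+1)$. As $J^n=0$, it follows that
\begin{equation}\label{eq:HS}
\xi''(\tau)=\sum_{l=0}^{n-1}J^lh(\tau+1+l),\qquad\tau>0 .
\end{equation}
Thus the restriction of $\xi''$ to any bounded interval $(0,q)$ is the image of $w=(\xi'',v)\in L^2_{[0,T]}$ under a fixed Hilbert--Schmidt operator. By \eqref{eq:bound}, $\|w\|\le C\|f''\|_{H^\sigma}$.

\emph{Step 3: $\sigma>\frac12$, and $\sigma>1$ if $g_0>r$.} Let $U$ be a matrix with $g_0$ orthonormal rows such that $UJ=0$. Take $f''=U^*\phi$ with $\phi\in C_c^\infty(0,1;\C^{g_0})$. Since $S\xi''=0$ on $(0,1)$, equation \eqref{eq:red} gives
$$
\phi=Ub*v-Ua*\xi''\quad\text{on }(0,1).
$$
The right-hand side is a Hilbert--Schmidt operator applied to $w$. By \eqref{eq:schatten} and Lemma~\ref{lem:count} with $d_2=0$, we cannot have $\sigma\le\frac12$.

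Let $g_0>r$. The first term involves only $v|_{(0,1)}$. By \eqref{eq:HS}, the second is a product of two Hilbert--Schmidt operators applied to $w$. Lemma~\ref{lem:count} with $I_1=I_2=(0,1)$, $d_1=g_0$ and $d_2=r$ now excludes $\sigma\le1$. Together with Step~1 this proves that $\sigma>\frac12\gamma(g_0,r)$.

\emph{Step 4: the case $J=0$.} Let $q=\lceil g_0/r\rceil-1$, so that $g_0>qr$. By Step~3 we may assume $q\ge1$. Convolve \eqref{eq:red} on the left with
$$
\Pi=S^{q-1}+S^{q-2}a+\dots+a^{q-1}.
$$
We have $\Pi(S-a)=S^q-a^q$ and $\Pi-S^{q-1}\in\mathcal L_+$. Since $S^q\xi''=0$ on $(q-1,q)$, on this interval
$$
S^{q-1}f''=-(\Pi-S^{q-1})*f''+\Pi b*v-a^q*\xi'' .
$$
The left-hand side is an arbitrary element of $C_c^\infty(q-1,q;\C^{g_0})$, and the first term on the right depends compactly on it. The second term involves only $v|_{(0,q)}$. By \eqref{eq:HS}, the third is a product of $q+1$ Hilbert--Schmidt operators applied to $w$. Lemma~\ref{lem:count} with $I_1=(q-1,q)$, $I_2=(0,q)$, $d_1=g_0$ and $d_2=r$ excludes $\sigma\le(q+1)/2$.
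\end{proof}

We turn to the nonzero eigenvalues. Near the $k$-th frequency the system behaves like a perturbation of the pair $(A',B')$, and the sizes of these perturbations are square summable in $k$.

\begin{thm}\label{thm:nonzero}
If the pair $(A',B')$ in \eqref{eq:N1} is not controllable, then $\sigma>\frac12\nu(A',B')$.
\end{thm}

\begin{proof}
Assume \eqref{eq:N1}. Let $\Omega$ be a union of open discs centred at the eigenvalues of $A'$, whose closures are disjoint and do not contain $0$. Fix a holomorphic branch $\lambda(x)=-\log x$ near $\overline\Omega$, and put $\lambda_k(x)=\lambda(x)+2\pi\ii k$ for large positive integers $k$. Then
$$
\widehat P(\lambda_k)=\lambda_k\bigl(xI-A-E_k(x)\bigr),\qquad E_k=\widehat K_2(\lambda_k)-\lambda_k^{-1}\widehat K_3(\lambda_k).
$$
Let $\delta_k=\max_{\overline\Omega}\|E_k\|$. By Parseval's identity, $\sum_k\|\widehat K_j(\lambda+2\pi\ii k)\|^2$ is locally bounded in $\lambda$. The maximum of a holomorphic function on a compact set is controlled by its $L^2$ norm on a neighbourhood of that set. Hence
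\begin{equation}\label{eq:l2}
\sum_k\delta_k^2<\infty .
\end{equation}

Choose $\chi\in C_c^\infty(0,1)$ such that $\widehat\chi$ has no zeros on $\lambda(\overline\Omega)$; a narrow bump near $0$ will do. Apply Lemma~\ref{lem:bez} to the columns of $\e^{2\pi\ii k\tau}\chi(\tau)\binom{I}{0}$. Take transforms at $\lambda_k(x)$ and divide by $\widehat\chi(\lambda(x))$. This gives matrix functions $X_k,V_k$, holomorphic near $\overline\Omega$, such that
$$
(xI-A-E_k)X_k+BV_k=\begin{pmatrix}I\\0\end{pmatrix},\qquad\max_{\overline\Omega}\|V_k\|\le Ck^\sigma .
$$
The matrix $xI-J$ is invertible on $\overline\Omega$. So for large $k$ we can eliminate the lower block of $X_k$ and obtain
\begin{equation}\label{eq:local}
(xI-A'-E_k')X_k'+B'V_k=I,
\end{equation}
where $E_k'$ is holomorphic and $\|E_k'\|\le C\delta_k$ on $\overline\Omega$.

We now replace $E_k'$ by a constant matrix. For large $k$ the contraction principle gives a solution $E$, with $\|E\|\le C\delta_k$, of the equation
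$$
E=\frac1{2\pi\ii}\oint_{\partial\Omega}(xI-A'-E)^{-1}E_k'(x)\dd x .
$$
The spectrum of $M=A'+E$ lies in $\Omega$. The meromorphic function
$$
\Psi(x)=(xI-M)^{-1}(xI-A'-E_k'(x))=I+(xI-M)^{-1}(E-E_k'(x))
$$
satisfies, for all $j\ge0$,
$$
\oint_{\partial\Omega}x^j\Psi(x)\dd x=M^j\oint_{\partial\Omega}(xI-M)^{-1}(E-E_k'(x))\dd x=0 .
$$
Hence its principal parts vanish, and $\Psi$ is holomorphic in $\Omega$. Multiplying \eqref{eq:local} by $(xI-M)^{-1}$ and integrating, we find
$$
I=\frac1{2\pi\ii}\oint_{\partial\Omega}(xI-M)^{-1}B'V_k(x)\dd x .
$$
Let $n'$ be the size of $A'$. By the Cayley--Hamilton theorem, $(xI-M)^{-1}=\sum_{j<n'}c_j(x)M^j$ with scalar coefficients bounded on $\partial\Omega$ uniformly in $k$. So $\Kal(M,B')$ has a right inverse of norm at most $Ck^\sigma$.

For the function $\varkappa$ of the pair $(A',B')$ this means that $\varkappa(C\delta_k)\ge ck^{-\sigma}$. By Lemma~\ref{lem:nu}, $\delta_k\ge ck^{-\sigma/\nu}$ for all large $k$, where $\nu=\nu(A',B')$. Now \eqref{eq:l2} gives $2\sigma>\nu$.
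\end{proof}

\begin{thm}\label{thm:short}
One has $T\ge n/r$. If $g=0$ and $T<n_1$, then $\sigma>\frac12$.
\end{thm}

\begin{proof}
Suppose that $T<n/r$. As $n>r$, this is compatible with our assumption $T>1$. Let $f\in C_c^\infty(0,1;\C^n)$. By \eqref{eq:Phi} and \eqref{eq:bez}, the function $\Phi*(f-Bv)=S\dot y$ vanishes on $(0,1)$. Thus
$$
f=-(\Phi-I)*f+\Phi B*v\quad\text{on }(0,1).
$$
The first term depends compactly on $f$. Since $n>rT$, this contradicts Lemma~\ref{lem:count} with $I_1=(0,1)$, $I_2=(0,T)$ and $R=0$.

Now let $g=0$ and $T<n_1$. We may assume \eqref{eq:N2} and $n_1-1<T<n_1$. Put $\pi f=\sum_{l<n_1}S^lf_{1,l}$, where $f_{1,l}$ are the coordinates of $f$ along the longest chain. The sum telescopes on the principal part of \eqref{eq:bez2}:
$$
\pi\bigl((S-A)\xi+Bv\bigr)=v_1+S^{n_1}\xi_{1,n_1-1}.
$$
This function vanishes on $(T,n_1)$. Given $\phi\in C_c^\infty(T,n_1)$, take $f=(S^{1-n_1}\phi)\,e_{1,n_1-1}$, which is supported in $(0,1)$. Then \eqref{eq:bez2} gives $\phi=-\pi(K_+*\xi)$ on $(T,n_1)$. The right-hand side is a Hilbert--Schmidt operator applied to $\xi$. So Lemma~\ref{lem:count} with $d_2=0$ excludes $\sigma\le\frac12$.
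\end{proof}

\section{Sufficient conditions}\label{sec:suf}

The kernels will be obtained from a finite-dimensional perturbation, by substituting a fractional integration for its small parameter.

Let $\mathcal P_d$ be the space of polynomials in $Y$ of degree less than $d$, with the Euclidean norm of the coefficients. Let $m$, $p$ and $N<N_0$ be positive integers. Let $E(Y,\eps)$ be an $n\times n$ matrix polynomial which is divisible by $\eps^p$ and has degree less than $N$ in $Y$. Define
$$
\Sigma(\eps):\mathcal P_{N_0-N}^{\,n}\times\mathcal P_{N_0}^{\,r}\to\mathcal P_{N_0}^{\,n},\qquad
\Sigma(\eps)(\xi,v)=\bigl(Y^NI-A-E(Y,\eps)\bigr)\xi+Bv .
$$

\begin{thm}\label{thm:constr}
Suppose that $\Sigma(\eps)$ has a right inverse of norm $O(\eps^{-m})$ as $\eps\to0+$. Then every loss $\sigma>m/(2p)$ is achievable at every time $T>T_0=N_0/N$.
\end{thm}

\begin{proof}
\emph{Step 1: a polynomial identity.} For small $\eps>0$ the right inverse of least norm is $\Sigma^*(\Sigma\Sigma^*)^{-1}$, a rational function of $\eps$. Its product with $\eps^m$ is bounded as $\eps\to0+$, and so is regular at $0$. The Taylor polynomial $U$ of degree $m$ of this product satisfies $\Sigma U\equiv\eps^mI$ modulo $\eps^{m+1}$. Applying this to the columns of $Y^iI$, we get
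\begin{equation}\label{eq:poly}
(Y^NI-A-E)X_i+BV_i=\eps^mY^iI+\eps^{m+1}R_i,\qquad0\le i<N_0 .
\end{equation}
Here $X_i$, $V_i$, $R_i$ are matrix polynomials in $Y$ and $\eps$. Their degrees in $Y$ are less than $N_0-N$, $N_0$, $N_0$ respectively.

\emph{Step 2: the kernel.} Fix $1<\rho<T_0<T_1<T$ and put $\alpha=\sigma/m$. Take $\chi\in C_c^\infty(-\eta,\eta)$ equal to $1$ near $0$. The number $\eta>0$ is chosen so small that all the inclusions of supports stated below hold. It depends only on $\rho,T_0,T_1,N$ and the degrees in $\eps$ occurring in \eqref{eq:poly}.

Let $\omega\ge1$ be a large parameter. For real $\beta$ let $j_\beta$ be the distribution supported in $[0,\infty)$ with transform $(\lambda+\omega)^{-\beta}$. For $\tau>0$ it equals $\e^{-\omega\tau}\tau^{\beta-1}/\Gamma(\beta)$. Hence $(1-\chi)j_\beta$ is smooth, and it and each of its derivatives have $L^1$ norm $O(\e^{-c\omega})$. Therefore $\vartheta_\beta=\chi j_\beta$ satisfies
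\begin{equation}\label{eq:symbol}
\widehat\vartheta_\beta(\lambda)=(\lambda+\omega)^{-\beta}(1+o(1))\qquad(\omega\to\infty),
\end{equation}
uniformly on the imaginary axis. Also $\|\vartheta_\alpha\|_{L^1}\le C\omega^{-\alpha}$.

In all polynomials we now substitute $Y=S^{1/N}$ and $\eps=\vartheta_\alpha$. Put
$$
K=E(S^{1/N},\vartheta_\alpha),\qquad Q=S-A-K .
$$
The kernel $K$ is supported in $[0,1-\frac1{2N}]$, and its $L^1$ norm is bounded uniformly in $\omega$. It belongs to $L^2$ by \eqref{eq:symbol}, because $E$ is divisible by $\eps^p$ and $p\alpha>\frac12$.

\emph{Step 3: solvability.} We claim that, for large $\omega$,
\begin{equation}\label{eq:W}
H^\sigma_{[0,T_1]}\subset \mathcal W:=Q*L^2_{[0,T_1-1]}+BL^2_{[0,T_1]}.
\end{equation}
We use the norm $\|f\|_\omega=\|(\lambda+\omega)^\sigma\widehat f\|_{L^2(\ii\R)}$. It is equivalent to $\|f\|_{H^\sigma}+\omega^\sigma\|f\|$ uniformly in $\omega$. The constants in this step do not depend on $\omega$.

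First we shorten supports. For $f_1\in H^\sigma_{[0,T_1]}$ the locally finite sum
$$
\zeta=\sum_{j\ge0}\bigl(S^{-1}(A+K)\bigr)^j*S^{-1}f_1
$$
solves $Q*\zeta=f_1$ and vanishes for $\tau>T_1-1$. Only the terms with $j\le2NT_1$ contribute on $[0,\infty)$. Fix a smooth function $\psi$ equal to $0$ for $\tau\le0$ and to $1$ for $\tau\ge\rho-1$. Then $\psi\zeta\in H^\sigma_{[0,T_1-1]}$ and $\|\psi\zeta\|_\omega\le C\|f_1\|_\omega$. The function $\mathcal Cf_1=f_1-Q*(\psi\zeta)$ vanishes outside $[0,\rho]$. So we have a linear operator
\begin{equation}\label{eq:cut}
\mathcal C:H^\sigma_{[0,T_1]}\to H^\sigma_{[0,\rho]},\qquad f_1-\mathcal Cf_1\in\mathcal W,\qquad\|\mathcal Cf_1\|_\omega\le C\|f_1\|_\omega .
\end{equation}

Next let $f\in H^\sigma_{[0,\rho]}$. By \eqref{eq:symbol}, the function $h=\vartheta_{-\sigma}*f$ belongs to $L^2_{[0,T_0]}$ and $\|h\|\le C\|f\|_\omega$. Write $h=\sum_{i<N_0}S^{i/N}h_i$ with $h_i\in L^2_{[0,1/N]}$, and set
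$$
\xi=\sum_iX_i*h_i\in L^2_{[0,T_1-1]},\qquad v=\sum_iV_i*h_i\in L^2_{[0,T_1]}.
$$
By \eqref{eq:poly}, the error $\mathcal Ef=f-Q*\xi-Bv$ equals
$$
\mathcal Ef=\bigl(f-\vartheta_\alpha^m*\vartheta_{-\sigma}*f\bigr)-\vartheta_\alpha^{m+1}*\sum_iR_i*h_i .
$$
It is supported in $[0,T_1]$. Since $m\alpha=\sigma$, formula \eqref{eq:symbol} gives
$$
\|\mathcal Ef\|_\omega\le o(1)\|f\|_\omega+C\omega^{-\alpha}\|h\|\le o(1)\|f\|_\omega .
$$
Fix $\omega$ so large that the operator $\mathcal{CE}$ has norm less than $1$ in $H^\sigma_{[0,\rho]}$. Then $I-\mathcal{CE}$ maps this space onto itself. Its range lies in $\mathcal W$, because both $f-\mathcal Ef$ and $\mathcal Ef-\mathcal{CE}f$ do. Hence $H^\sigma_{[0,\rho]}\subset\mathcal W$, and \eqref{eq:W} follows from \eqref{eq:cut}.

\emph{Step 4: a solution of the homogeneous equation.} Put $d=(T-T_1)/2$. We show that there are
\begin{equation}\label{eq:hom}
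0\ne\xi_0\in L^2_{[0,T_1-1+d]},\qquad v_0\in L^2_{[0,T_1+d]},\qquad Q*\xi_0+Bv_0=0 .
\end{equation}
Since $r<n$, there is $f\in C_c^\infty(0,1;\C^n)$ whose values do not all lie in the range of $B$. For $0\le a\le T_1-1$ apply \eqref{eq:W} to $S^af$ and shift back. This gives
$$
f=Q*\xi^a+Bv^a,\qquad\xi^a\in L^2_{[-a,T_1-1-a]},\quad v^a\in L^2_{[-a,T_1-a]} .
$$
By the choice of $f$, all $\xi^a$ are nonzero. The functions $\xi^0$ and $\xi^{T_1-1}$ are supported on opposite half-lines, so they differ. Hence $\xi^a\ne\xi^{a'}$ for some $a<a'\le a+d$. The pair $\xi_0=S^{a'}(\xi^a-\xi^{a'})$, $v_0=S^{a'}(v^a-v^{a'})$ satisfies \eqref{eq:hom}.

\emph{Step 5: the system.} Choose distinct numbers $\lambda_1,\dots,\lambda_n$ with $\widehat\xi_0(\lambda_i)\ne0$. Then choose linearly independent row vectors $l_1,\dots,l_n$ with $l_i\widehat\xi_0(\lambda_i)\ne0$. Define a matrix $Z$ by $l_iZ=\lambda_il_i$, and put
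$$
Py=Q*(\dot y-Zy).
$$
The value of $Py-(S-A)\dot y$ at $\tau$ is a fixed bounded linear operator applied to the segment $y|_{[\tau-1,\tau]}\in H^1$. So $P$ has the form \eqref{eq:P}, and it corresponds to a system \eqref{eq:sys} with the given pair $(A,B)$.

Let $f\in H^\sigma_{[0,\rho]}$, and write $f=Q*\xi+Bv$ by \eqref{eq:W}. Distinct exponentials are linearly independent on $(0,d)$, so there is a scalar function $\phi\in C_c^\infty(0,d)$ with any prescribed values $\widehat\phi(\lambda_i)$. Adding a suitable pair $(\phi*\xi_0,\phi*v_0)$ to $(\xi,v)$, we obtain
$$
f=Q*\xi+Bv,\qquad\xi\in L^2_{[0,T-1]},\quad v\in L^2_{[0,T]},\quad l_i\widehat\xi(\lambda_i)=0\quad(1\le i\le n).
$$
Set $y(\tau)=\int_{-\infty}^\tau\e^{Z(\tau-t)}\xi(t)\dd t$. For $\tau\ge T-1$ we have $l_iy(\tau)=\e^{\lambda_i\tau}l_i\widehat\xi(\lambda_i)=0$ for all $i$. Thus $y\in H^1_{[0,T-1]}$ and $f=Py+Bv$. It remains to apply Lemma~\ref{lem:bez}.
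\end{proof}

\begin{cor}\label{cor:nu}
If $g\ge1$, every loss $\sigma>\nu/2$ is achievable at every time $T>n$.
\end{cor}

\begin{proof}
Take $N=1$, $N_0=n$, and $m,p,E(\eps)$ from Lemma~\ref{lem:nu}(c). Put $M=A+E(\eps)$. Given $f=\sum_{j<n}Y^jf_j$, there is $v=\sum_{j<n}Y^jv_j$ with $\sum M^jBv_j=\sum M^jf_j$ and $\|v\|\le C\eps^{-m}\|f\|$. Then
$$
f-Bv=\sum_{j<n}(Y^jI-M^j)(f_j-Bv_j)=(YI-M)\xi,
$$
where $\xi\in\mathcal P_{n-1}^{\,n}$ obeys the same bound. So Theorem~\ref{thm:constr} applies.
\end{proof}

For a controllable pair we use delays that are multiples of $1/r$. They let the inputs of the short chains spend their spare time on the long chains.

\begin{cor}\label{cor:time}
If $g=0$, every loss $\sigma>\frac12$ is achievable at every time $T>n/r$.
\end{cor}

\begin{proof}
Assume \eqref{eq:N2}. Take $N=r$, $N_0=n$, $m=p=1$ and $E=\eps E_1(Y)$. Then $\Sigma(\eps)=\Sigma_0-\eps\Sigma_1$ acts between spaces of the same dimension $n^2$, and $\Sigma_1(\xi,v)=E_1\xi$. It suffices to choose $E_1$ so that $\Sigma_1$ induces a bijection from $\ker\Sigma_0$ to $\operatorname{coker}\Sigma_0$. Indeed, the Schur complement formula then gives $\Sigma(\eps)^{-1}=O(\eps^{-1})$, and Theorem~\ref{thm:constr} applies.

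In the coordinates of the chains, $\ker\Sigma_0$ consists of the elements
$$
\xi_{j,l}=Y^{r(k_j-1-l)}p_j,\qquad v_j=-Y^{rk_j}p_j,\qquad\deg p_j<n-rk_j ,
$$
where $p_j=0$ if $rk_j\ge n$. Its dimension is $\sum_j(n-rk_j)_+$.

Put $\pi_if=\sum_lY^{rl}f_{i,l}$. The map $f\mapsto(\pi_1f,\dots,\pi_rf)$ is a bijection from $\mathcal P_r^{\,n}$ onto $\prod_i\mathcal P_{rk_i}$. Moreover,
$$
\pi_i\Sigma_0(\xi,v)=v_i+Y^{rk_i}\xi_{i,k_i-1}.
$$
So the coefficients of $Y^a$ in $\pi_if$, for $n\le a<rk_i$, are independent functionals vanishing on the range of $\Sigma_0$. Their number is $\sum_i(rk_i-n)_+$, which equals $\dim\ker\Sigma_0$ because $\sum k_i=n$. Hence they are coordinates on $\operatorname{coker}\Sigma_0$.

Let $E_1\xi=\sum_jw_j\,\xi_{j,k_j-1}$ with $w_j\in\mathcal P_r^{\,n}$. The coefficients of the polynomials $\pi_iw_j=\sum_{t<rk_i}w_{ij,t}Y^t$ can be prescribed freely. The matrix of the induced map has rows $(i,a)$ with $n\le a<rk_i$, columns $(j,b)$ with $0\le b<n-rk_j$, and entries $w_{ij,a-b}$. Here always $0\le a-b<rk_i$. Thus its $(i,j)$ blocks are arbitrary Toeplitz matrices. When the identity matrix is cut into rectangular blocks, every block is Toeplitz. So the $w_j$ can be chosen to make the induced matrix the identity.
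\end{proof}

\section{Proofs of the main theorems}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Choose $\mu$ with $g_\mu=g$. If $\mu=0$, apply Theorem~\ref{thm:zero}, noting that $J=0$ when $\bar A$ is diagonalizable.

Let $\mu\ne0$ and assume \eqref{eq:N1}. The pair $(A',B')$ has defect $g$ at $\mu$. Theorem~\ref{thm:nonzero} gives $\sigma>\nu'/2$, where $\nu'=\nu(A',B')$. To estimate $\nu'$, consider the auxiliary pair $(A'-\mu I,B')$. It has defect $g$ at $0$, and its exponent is $\nu'$ by Lemma~\ref{lem:nu}(b). By Corollary~\ref{cor:nu}, every loss greater than $\nu'/2$ is achievable for it. Theorem~\ref{thm:zero}, applied to the auxiliary pair, therefore yields $\nu'\ge\gamma(g,r)$. If $\bar A$ is diagonalizable, then so is the uncontrollable part of the auxiliary pair, and the same theorem yields $\nu'\ge\lceil g/r\rceil$.

(b) Combine Corollary~\ref{cor:nu} with Lemma~\ref{lem:nu}(a).

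(c) If $g\le2r$ or $r$ divides $g$, then $\gamma(g,r)=\lceil g/r\rceil$. In this case take $A=I_{g+r}$ and any real $B$ of rank $r$, and use (b). Otherwise take the pair from Lemma~\ref{lem:frac} and replace $A$ by $A+I$. This changes neither $g$ nor $\nu$, and Corollary~\ref{cor:nu} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The first two assertions are Lemma~\ref{lem:nu}(a) and Corollary~\ref{cor:nu}. If $\rank(A\ \ B)=n$, the block $J$ in \eqref{eq:N1} is absent. Then $\nu(A',B')=\nu$ by Lemma~\ref{lem:nu}(b), and Theorem~\ref{thm:nonzero} gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Combine Theorem~\ref{thm:short} with Corollary~\ref{cor:time}.
\end{proof}

\section{Examples}\label{sec:ex}

\emph{Retarded systems.} If $A_{-1}=0$, then $g=n-r$ and $\bar A=0$. A loss $\sigma$ is achievable if and only if
$$
\sigma>\tfrac12\bigl(\lceil n/r\rceil-1\bigr).
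$$
With one input, no choice of kernels and time gives $\mathcal D_{(n+1)/2}\subset\mathcal R_T$. For each $s>(n+1)/2$ and $T>n$, some choice gives $\mathcal D_s\subset\mathcal R_T$.

\medskip
\emph{The pair from \cite[Section~7]{RSB}.} This pair is controllable, with $n=3$, $r=2$ and critical time $n_1=2$. For $\frac32<T<2$ the losses achievable at time $T$ are exactly those with $\sigma>\frac12$. For $T<\frac32$ there are none.

\medskip
\emph{A threshold which is not a multiple of $\frac12$.} Let $e_1,e_2,\dots$ be the standard basis and $B=(e_1\ \ e_2)$. For $n=7$ and $A_{-1}=I$ we have $g=5$, and the threshold is $\frac32$.

Now take $n=8$ and $A_{-1}=I+e_8e_7^{\mathrm T}$. Again $g=5$, so every achievable loss exceeds $\frac54$. Define $E$ by
\begin{gather*}
Ee_1=\eps^2e_3+\eps^3e_7,\qquad Ee_2=\eps^2e_4,\qquad Ee_3=\eps^2e_7,\\
Ee_4=\eps^2(e_5+e_7),\qquad Ee_8=\eps^2e_6,\qquad Ee_5=Ee_6=Ee_7=0 .
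\end{gather*}
For $M=A_{-1}-I+E$ we find
\begin{align*}
Me_1&=\eps^2e_3+\eps^3e_7,& M^2e_1&=\eps^4e_7+\eps^3e_8,& M^3e_1&=\eps^4e_8+\eps^5e_6,\\
Me_2&=\eps^2e_4,& M^2e_2&=\eps^4(e_5+e_7),& M^3e_2&=\eps^4e_8 .
\end{align*}
In particular $\eps^5e_6=M^3e_1-M^3e_2$ and $\eps^5e_7=\eps M^2e_1-M^3e_2$. It follows that every vector $\eps^5e_i$ is a combination of the columns of $\Kal(M,B)$ with bounded coefficients. Since $E=O(\eps^2)$, we get $\nu\le\frac52$. Hence the achievable losses are exactly those with $\sigma>\frac54$. Adding an eighth equation, which contains no control, has lowered the threshold from $\frac32$ to $\frac54$.

\subsection*{Conclusion}

Neither condition (ii) of Theorem~\ref{thm:known} nor the critical time $n_1$ can be improved by giving up half a derivative or less. Beyond that point suitable kernels remove the condition at a price between $\frac12\gamma(g,r)$ and $\frac12\lceil g/r\rceil$ derivatives, and both bounds are sharp.

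The threshold of an individual uncontrollable pair has been determined if $\rank(A_{-1}\ \ B)=n$, if $\bar A$ is diagonalizable, if $g\le2r$, or if $r$ divides $g$. When all four conditions fail, we have only located it between $g/(2r)$ and $\nu/2$, an interval of length less than $\frac12$. We have not determined which losses are achievable exactly at the times $n/r$ and $n_1$, nor the least time for a given loss when $g\ge1$ and $r>1$.

\begin{thebibliography}{99}

\bibitem{BJL}
H.~T. Banks, M.~Q. Jacobs, and C.~E. Langenhop.
Characterization of the controlled states in $W_2^{(1)}$ of linear hereditary systems.
{\em SIAM J. Control}, 13:611--649, 1975.

\bibitem{BRS}
P.~Barkhayev, R.~Rabah, and G.~Sklyar.
Conditions of exact null controllability and the problem of complete stabilizability for time-delay systems.
arXiv:1912.00878.

\bibitem{Bar}
Z.~Bartosiewicz.
A criterion of closedness of an attainable set of a delay system.
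{\em Systems Control Lett.}, 3(4):211--215, 1983.

\bibitem{BCR}
J.~Bochnak, M.~Coste, and M.-F. Roy.
{\em Real algebraic geometry}.
Springer, Berlin, 1998.

\bibitem{BHS}
J.~A. Burns, T.~L. Herdman, and H.~W. Stech.
Linear functional-differential equations as semigroups on product spaces.
{\em SIAM J. Math. Anal.}, 14(1):98--116, 1983.

\bibitem{CFMS}
Y.~Chitour, S.~Fueyo, G.~Mazanti, and M.~Sigalotti.
Hautus--Yamamoto criteria for approximate and exact controllability of linear difference delay equations.
{\em Discrete Contin. Dyn. Syst.}, 43(9):3306--3337, 2023.

\bibitem{Fuh}
P.~A. Fuhrmann.
On the corona theorem and its application to spectral problems in Hilbert space.
{\em Trans. Amer. Math. Soc.}, 132:55--66, 1968.

\bibitem{GK}
I.~C. Gohberg and M.~G. Krein.
{\em Introduction to the theory of linear nonselfadjoint operators}.
American Mathematical Society, Providence, RI, 1969.

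\bibitem{JL}
M.~Q. Jacobs and C.~E. Langenhop.
Criteria for function space controllability of linear neutral systems.
{\em SIAM J. Control Optim.}, 14(6):1009--1048, 1976.

\bibitem{Lan}
H.~J. Landau.
Necessary density conditions for sampling and interpolation of certain entire functions.
{\em Acta Math.}, 117:37--52, 1967.

\bibitem{MT}
A.~Manitius and R.~Triggiani.
Function space controllability of linear retarded systems: a derivation from abstract operator conditions.
{\em SIAM J. Control Optim.}, 16(4):599--645, 1978.

\bibitem{OT}
D.~A. O'Connor and T.~J. Tarn.
On the function space controllability of linear neutral systems.
{\em SIAM J. Control Optim.}, 21(2):306--329, 1983.

\bibitem{Ols}
A.~Olshevsky.
Eigenvalue clustering, control energy, and logarithmic capacity.
arXiv:1511.00205.

\bibitem{RS}
R.~Rabah and G.~M. Sklyar.
The analysis of exact controllability of neutral-type systems by the moment problem approach.
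{\em SIAM J. Control Optim.}, 46(6):2148--2181, 2007.

\bibitem{RSB}
R.~Rabah, G.~M. Sklyar, and P.~Yu. Barkhayev.
On exact controllability of neutral type time-delay systems.
arXiv:1511.03708. Journal version: {\em Ukrain. Mat. Zh.}, 68(6):800--815, 2016.

\bibitem{RSB2}
R.~Rabah, G.~M. Sklyar, and P.~Yu. Barkhayev.
Exact null controllability, complete stabilizability and continuous final observability of neutral type systems.
{\em Int. J. Appl. Math. Comput. Sci.}, 27(3):489--499, 2017.

\bibitem{Ros}
H.~H. Rosenbrock.
{\em State-space and multivariable theory}.
Nelson, London, 1970.

\bibitem{Won}
W.~M. Wonham.
{\em Linear multivariable control: a geometric approach}.
Springer, New York, 3rd edition, 1985.

\bibitem{Yam}
Y.~Yamamoto.
Reachability of a class of infinite-dimensional linear systems: an external approach with applications to general neutral systems.
{\em SIAM J. Control Optim.}, 27(1):217--234, 1989.

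\end{thebibliography}
\end{document}
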